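# SPLITTING WITH VARIABLE WEIGHTS: LOGARITHMIC RATES UNDER BOUNDED DISCREPANCY AND A SHARP STRONG CONVERGENCE TEST FOR ODD OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the parallel forward-backward algorithm with variable weights for finitely many monotone inclusions that have a common solution in a Hilbert space. Its discrepancy measures how far the accumulated steps of the operators are from fixed proportions. If the discrepancy is bounded by $\Delta$, the residual of the last iterate is $O((\log n)^{-c/\Delta})$. If the operators are odd and the discrepancy has a nondecreasing bound $\Delta_n$ with $\sum 1/(\Delta_n\, n\log n)=\infty$, the iterates converge in norm. Examples with sixteen linear operators show that this series condition cannot be weakened, and that the exponent has the correct order for large $\Delta$.

*Mathematics Subject Classification.* 47H05, 47H09, 47J25.

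*Key words and phrases.* Discrepancy; Forward-backward splitting; Monotone operator; Reshuffling; Strong convergence.

## 1. Introduction

Throughout, $H$ is a real Hilbert space. For $1\le m\le N$, let $A_m:H\to H$ be $\nu$-inverse-strongly monotone and let $B_m:H\to2^H$ be maximal monotone. We look for a point of

$$\Phi:=\bigcap_{m=1}^N(A_m+B_m)^{-1}(0),\tag{1}$$

which is assumed to be nonempty. This problem covers systems of variational inequalities, monotone equilibrium problems and common fixed point problems.

Cho [9] treated (1), together with an equilibrium problem, by averaging forward-backward steps with variable weights and then applying the shrinking projection of Takahashi, Takeuchi and Kubota [17]. The purpose of the projection is to obtain convergence in norm without requiring the weights to settle down. It involves a growing number of half-spaces, and no rate is given in [9]. We ask how much freedom the weights can keep when the projection is removed. The algorithm is then

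$$x_{n+1}=(1-\alpha_n)x_n+\alpha_n\sum_{m=1}^N\varphi_{n,m}Res^{B_m}_{\mu_{n,m}}(I-\mu_{n,m}A_m)x_n,\quad n\ge0,\tag{2}$$

where $Res^B_\mu=(I+\mu B)^{-1}$. We always assume that

$$\varphi_{n,m}\ge0,\quad\sum_m\varphi_{n,m}=1,\quad0<\underline\alpha\le\alpha_n\le1,\quad0<\underline\mu\le\mu_{n,m}\le\bar\mu<2\nu.\tag{3}$$

With constant parameters, (2) iterates one averaged mapping. Convergence in norm can fail even then [6, 12], but it holds for odd operators, and so for linear ones, by a theorem of Baillon, Bruck and Reich [4]. For variable orders, most is known about orthogonal projections. Unrestricted products of finitely many projections converge weakly [1] and may diverge in norm [13], while quasi-periodic products converge in norm [16]. Polynomial rates for the last iterate are available for cyclic projections onto convex sets [14], for gradient steps taken in random order [2], and for averaged mappings under Hölder regularity [7]. These results do not cover general monotone operators with nonperiodic deterministic weights and no regularity assumption.

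Our results are expressed through the following quantity. Fix $w_1,\dots,w_N>0$ with $\sum_mw_m=1$, and put

$$\lambda_{n,m}=\alpha_n\varphi_{n,m}\mu_{n,m},\qquad t_n=\sum_{k<n}\sum_m\lambda_{k,m},\qquad t_{n,m}=\frac1{w_m}\sum_{k<n}\lambda_{k,m}.$$

We call $\max_m|t_{n,m}-t_n|$ the *discrepancy* at step $n$. A bound on it allows weights that vanish, do not converge and have no period. For example, it is bounded if $\alpha_n$ and $\mu_{n,m}$ are constant and the operators are used one at a time, in sweeps that are reshuffled arbitrarily.

We prove three results.

1. If the discrepancy is bounded by $\Delta\ge1$, the residual of $x_n$ is $O((\log n)^{-c/\Delta})$. No symmetry, regularity or gradient structure is required (Theorem 3.1).

2. If the operators are odd and the discrepancy has a nondecreasing bound $\Delta_n\ge1$ with
$$\sum_{n\ge2}\frac1{\Delta_n\,n\log n}=\infty,\tag{4}$$
then $\{x_n\}$ converges in norm (Theorem 3.2).

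3. For every nondecreasing $\Delta_n\ge1$ that violates (4), norm convergence can fail for sixteen linear resolvents with nearly equal weights. For large constant $\Delta$, the residual can exceed $(\log n)^{-C/\Delta}$ infinitely often (Theorem 3.3).

Thus, for odd operators, a discrepancy of order $\log\log n$ guarantees strong convergence, and one of order $(\log\log n)^{1+\varepsilon}$ does not. For $N$ firmly nonexpansive mappings under arbitrary reshuffling, the worst-case rate is $(\log n)^{-\Theta(1/N)}$ when $N$ is large. To our knowledge, both the threshold and the rate are new.

The positive results compare the orbit with its own translates in time. This idea comes from nonlinear ergodic theory [3, 8, 11]. We apply it after giving each operator its own clock, and combine it with Widman's hole-filling device [18]. As in [12, 13], the examples pass a vector along an orthonormal sequence. Each passage uses two familiar ideas from other subjects: commutator loops from control theory, and pulse compression by a Rudin–Shapiro code [15].

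Section 2 contains the definitions and lemmas. Section 3 contains the three theorems, followed by corollaries on reshuffling and on equilibrium problems.

## 2. Preliminaries

A mapping $A$ is *$\nu$-inverse-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\nu\|Ax-Ay\|^2$ for all $x,y$. A mapping is *$\theta$-averaged*, where $0<\theta<1$, if it equals $(1-\theta)I+\theta T$ with $T$ nonexpansive. It is *firmly nonexpansive* if it is $\frac12$-averaged. An operator is *odd* if its graph is symmetric about the origin. A bounded linear operator is *skew* if $B^*=-B$; such an operator is odd and maximal monotone. We write

$$(u\otimes v)x=\langle v,x\rangle u,\qquad u\wedge v=u\otimes v-v\otimes u,\qquad[Q,P]=QP-PQ.$$

Set

$$G_{m,\mu}x=\frac{x-Res^{B_m}_\mu(I-\mu A_m)x}{\mu},\qquad\rho(x)=\Big(\sum_mw_m\|G_{m,\bar\mu}x\|^2\Big)^{1/2}.$$

The *residual* $\rho$ vanishes exactly on $\Phi$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\underline\alpha,\underline\mu,\bar\mu,\nu$, and they are absolute in Lemma 2.6 and Theorem 3.3.

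**Lemma 2.1.** [10] *Let $\Omega\subset H$ be nonempty, closed and convex, and let $F:\Omega\times\Omega\to\mathbb R$. Suppose that, for all $x,y,z\in\Omega$, the function $F(x,\cdot)$ is convex and lower semicontinuous and*

$$F(x,x)=0,\quad F(x,y)+F(y,x)\le0,\quad\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y).$$

*For $\eta>0$ and $x\in H$, there is a unique $z=Res^F_\eta x\in\Omega$ with $\eta F(z,y)+\langle y-z,z-x\rangle\ge0$ for all $y\in\Omega$. The mapping $Res^F_\eta$ is firmly nonexpansive, and its fixed point set is $Sol(F)=\{z\in\Omega:F(z,\cdot)\ge0\}$.*

**Lemma 2.2.** [15] *There are signs $r_0,r_1,\ldots\in\{-1,1\}$ such that $|\sum_{k<j}r_ke^{ik\xi}|\le5\sqrt j$ for all $j\ge1$ and $\xi\in\mathbb R$.*

**Lemma 2.3.** *Let $\mu,\mu'\in[\underline\mu,\bar\mu]$, $g=G_{m,\mu}x$ and $g'=G_{m,\mu'}x'$. Then:*

(a) $\langle g-g',x-x'\rangle\ge-C(\|g\|^2+\|g'\|^2)$;

(b) *if $\mu=\mu'$, then $\|x-x'-\mu(g-g')\|^2\le\|x-x'\|^2-c\mu\|g-g'\|^2$;*

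(c) $\|g\|\le C(\|g'\|+\|x-x'\|)$.

*Proof.* Put $d=\mu g-\mu'g'$ and $v=A_mx-A_mx'$. We have $g-A_mx\in B_m(x-\mu g)$, and similarly for $g'$. Hence $\langle g-g'-v,x-x'-d\rangle\ge0$, and

$$\langle g-g',x-x'\rangle\ge\langle g-g',d\rangle+\nu\|v\|^2-\langle v,d\rangle\ge\langle g-g',d\rangle-\frac{\|d\|^2}{4\nu}.$$

This gives (a). For $\mu=\mu'$, it gives $\|x-x'-d\|^2\le\|x-x'\|^2-(1-\frac\mu{2\nu})\|d\|^2$, which implies (b).

If $x=x'$, then $v=0$, so $\langle g-g',d\rangle\le0$ and $\mu\|g\|\le(\mu+\mu')\|g'\|$. By (b), $G_{m,\mu}$ is $2/\mu$-Lipschitz. These two facts give (c). □

Write (2) as $x_{n+1}=V_nx_n$, where $V_n=I-\sum_m\lambda_{n,m}G_{m,\mu_{n,m}}$, and put

$$g_{n,m}=G_{m,\mu_{n,m}}x_n,\qquad E_n=\sum_m\lambda_{n,m}\|g_{n,m}\|^2.$$

Convexity and Lemma 2.3(b) give, for every $y\in H$,

$$\|x_{n+1}-V_ny\|^2\le\|x_n-y\|^2-c\sum_m\lambda_{n,m}\|g_{n,m}-G_{m,\mu_{n,m}}y\|^2.\tag{5}$$

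In particular, $\|x_n-y\|$ is nonincreasing for $y\in\Phi$, and

$$\sum_nE_n\le C\operatorname{dist}(x_0,\Phi)^2.\tag{6}$$

**Lemma 2.4.** *Suppose that the discrepancy never exceeds $\Delta\ge1$. Let $y\in H$, $i\le j$ and $M=j-i+\Delta$. Then*

$$\|x_j-y\|\le\|x_i-y\|+CM\rho(y),\qquad\sum_{k=i}^{j-1}E_k\le C\big(\|x_i-y\|^2+M^2\rho(y)^2\big).$$

*Proof.* All sums over $k$ run from $i$ to $j-1$. The discrepancy bound gives $\sum_k\lambda_{k,m}\le CMw_m$. By Lemma 2.3(c),

$$\sigma:=\sum_k\|V_ky-y\|\le CM\rho(y),\qquad\sum_{k,m}\lambda_{k,m}\|G_{m,\mu_{k,m}}y\|^2\le CM\rho(y)^2.$$

By (5), $\|x_k-y\|\le\|x_i-y\|+\sigma$ for $i\le k\le j$. This proves the first claim. It also gives

$$\|x_{k+1}-y\|^2\le\|x_{k+1}-V_ky\|^2+2\|V_ky-y\|(\|x_i-y\|+\sigma).$$

Summing (5), we obtain

$$c\sum_{k,m}\lambda_{k,m}\|g_{k,m}-G_{m,\mu_{k,m}}y\|^2\le\|x_i-y\|^2+2\sigma(\|x_i-y\|+\sigma),$$

and the second claim follows. □

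Next, we replace the orbit by a curve along which the operators act in fixed proportions. Suppose again that the discrepancy never exceeds $\Delta\ge1$, and put $D=\Delta+\bar\mu$. For $s\ge0$, let $k_m(s)$ be the index $k$ with $t_{k,m}\le s<t_{k+1,m}$. Then

$$|t_{k_m(s)}-s|\le D.\tag{7}$$

Define

$$h_m(s)=g_{k_m(s),m},\qquad z(s)=x_0-\sum_mw_m\int_0^sh_m,\qquad h(s)=\Big(\sum_mw_m\|h_m(s)\|^2\Big)^{1/2}.$$

Set $h=0$ on $(-\infty,0)$ and $\Theta(s)=\int_{s-2D}^{s+2D}h$. For an interval $J$, let $J^+=J+[-2D,2D]$. The Cauchy–Schwarz inequality gives

$$\Theta(s)^2\le4D\int_{s-2D}^{s+2D}h^2,\qquad\int_J\Theta^2\le16D^2\int_{J^+}h^2.\tag{8}$$

Since $t_{k+1,m}-t_{k,m}=\lambda_{k,m}/w_m$, it follows from (7) that

$$\int_s^{s'}h^2\le\sum\{E_k:s-D\le t_k\le s'+D\}.\tag{9}$$

**Lemma 2.5.** *Let $0\le s\le s'$, $\theta\ge0$ and $y\in H$. Then:*

(a) *$\|z'\|\le h$ almost everywhere, and $\|x_n-z(s)\|\le\Theta(s)$ whenever $|t_n-s|\le D$;*

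(b) $\rho(z(s))\le C(h(s)+\Theta(s))$;

(c) $\int_s^{s'}h^2\le C\big(\|z(s)-y\|^2+\Theta(s)^2+(s'-s+D)^2\rho(y)^2\big)$;

(d) $\|z(s'+\theta)-z(s')\|^2\le\|z(s+\theta)-z(s)\|^2+CD\int_{[s,s'+\theta]^+}h^2$.

*If all $A_m,B_m$ are odd, then* (d) *also holds with both differences replaced by sums.*

*Proof.* We have $\sum_mw_m\|h_m\|\le h$ and $x_n=x_0-\sum_mw_m\int_0^{t_{n,m}}h_m$. If $|t_n-s|\le D$, then $|t_{n,m}-s|\le2D$. This proves (a).

For (b), apply Lemma 2.3(c) to $z(s)$ and $x_{k_m(s)}$, and use (7) and (a). For (c), apply Lemma 2.4 to the indices in (9). There are at most $C(s'-s+D)$ of them, and the first one, $i$, satisfies $|t_i-s|\le D$.

For (d), let $v=u+\theta$. Apply Lemma 2.3(a) to $x_{k_m(v)}$ and $x_{k_m(u)}$. By (a),

$$\begin{aligned}-\langle h_m(v)-h_m(u),z(v)-z(u)\rangle\le{}&C(\|h_m(u)\|^2+\|h_m(v)\|^2)\\&+(\|h_m(u)\|+\|h_m(v)\|)(\Theta(u)+\Theta(v)).\end{aligned}$$

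Multiplying by $2w_m$ and summing, we get, for almost every $u$,

$$\frac d{du}\|z(u+\theta)-z(u)\|^2\le CD\big(h(u)^2+h(v)^2\big)+\frac CD\big(\Theta(u)^2+\Theta(v)^2\big).$$

Integrate over $[s,s']$ and use (8). In the odd case, every $G_{m,\mu}$ is odd, so the same argument applies to $x_{k_m(v)}$ and $-x_{k_m(u)}$. □

The last lemma is the building block of the examples. It moves a unit vector from a direction $p$ to a direction $a$ that may be damped $q$ times more strongly, with a loss that does not grow with $q$.

**Lemma 2.6.** *For all sufficiently large $q$, there exist a skew operator $S$ on $L^2(\mathbb R)$, orthonormal vectors $a,b\in L^2(\mathbb R)$, a positive integer $\tau$, and a function $\gamma:[0,\tau)\to\{-1,0,1\}$, constant between consecutive integers, such that*

$$\|S\|\le q^3,\qquad\|Sa\|\le C,\qquad Sa\perp b,\qquad\tau\le Cq^{5/4},$$

*and the following holds. Adjoin a unit vector $p$ orthogonal to $L^2(\mathbb R)$, and put $Sp=0$. If $\Gamma$ is self-adjoint and*

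$$0\le\Gamma\le\varepsilon\,(q^{-1}p\otimes p+a\otimes a+Sa\otimes Sa+b\otimes b),$$

*then the solution of*

$$v'=\big(-S+q^{-1/2}\gamma(t)\,b\wedge p-\Gamma\big)v,\qquad v(0)=p,\tag{10}$$

*satisfies $\langle v(\tau),a\rangle\ge1-C(\varepsilon+1/q)$.*

*Proof.* Fix a smooth $b\ge0$ of norm one supported in $[0,1]$, and put $\kappa=q^{-1/2}$. We first solve the undamped transport system

$$\zeta'=-\kappa\gamma\langle b,y\rangle,\qquad\partial_ty=-\partial_xy+\kappa\gamma\zeta b,\qquad\zeta(0)=1,\quad y(0)=0.$$

It preserves $\zeta^2+\|y\|^2=1$. If $\gamma=1$ on $[0,1)$, then

$$y(t)=\kappa\int_0^t\zeta(s)\,b(\cdot-t+s)\,ds,\qquad0\le t\le1.$$

On this interval, $\|y(t)\|\le\kappa$, $\|y(t)\|_{H^2}\le C\kappa$ and $\zeta\ge1/2$. Put $\psi=y(1)$ and $\beta=\zeta(1)$. The function $\psi$ is supported in $[0,2]$ and has integral at least $c\kappa$. With $\hat\psi$ denoting its Fourier transform, we have

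$$c/q\le\|\psi\|^2=1-\beta^2\le1/q,\qquad(1+|\xi|)|\hat\psi(\xi)|\le C\kappa.\tag{11}$$

Let $M=\lceil q^{5/4}\rceil$ and $\tau=4M+4$. Put $\gamma=r_k$ on $[2k,2k+1)$ for $0\le k<M$, and $\gamma=0$ elsewhere. Each emitted pulse leaves the support of $b$ before the next one starts, and different pulses do not overlap. Hence $\zeta(2k)=\beta^k$ for $k\le M$, and

$$y(t)=\sum_{k<M}r_k\beta^k\psi(\cdot-t+2k+1),\qquad t\ge2M.$$

On $[2k,2k+2]$, with $k<M$, we have $|\zeta|\le\beta^k$ and $|\langle b,y\rangle|\le\kappa\beta^k$. After time $2M$, we have $\langle b,y\rangle=0$ and $\zeta=\beta^M\le\exp(-cq^{1/4})$. It follows from (11) that

$$\sup_t\|y(t)\|_{H^2}\le C,\qquad\int_0^\tau\big(q^{-1}\zeta^2+\langle b,y\rangle^2\big)\,dt\le C.\tag{12}$$

Define $a=y(\tau)/\|y(\tau)\|$ and

$$(Sf)(x)=\tfrac12q^3\big(f(x+q^{-3})-f(x-q^{-3})\big).$$

The operator $S$ is skew, its symbol has modulus at most $\min(q^3,|\xi|)$, and $\|Sf-f'\|\le q^{-3}\|f''\|$. In particular, $\|Sa\|\le C$. Both $a$ and $Sa$ are supported in $[2M+4,\infty)$. They are therefore orthogonal to $b$, and to $y(t)$ for $t\le2M$.

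Summation by parts, Lemma 2.2 and Jensen's inequality give

$$\Big|\sum_{k<M}r_k\beta^ke^{2ik\xi}\Big|\le5(1-\beta)\sum_{j\ge1}\beta^{j-1}\sqrt j\le5(1-\beta)^{-1/2}\le C\sqrt q.$$

By (11), the Fourier transforms of $a$ and $Sa$ are bounded by $C$. For $t\ge2M$, the function $y(t)$ is a translate of $y(\tau)$. Plancherel's theorem now yields

$$\int_0^\tau\big(\langle a,y\rangle^2+\langle Sa,y\rangle^2\big)\,dt\le C.$$

With (12), this shows that the unit vector $u=\zeta p+y$ satisfies $\int_0^\tau\langle\Gamma u,u\rangle\,dt\le C\varepsilon$.

Finally, let $v$ solve (10). Then $\|v\|\le1$ and

$$\begin{aligned}\frac d{dt}\Big(\langle v,u\rangle-\tfrac14\|v\|^2\Big)&=\langle v,(S-\partial_x)y\rangle-\langle\Gamma v,u\rangle+\tfrac12\langle\Gamma v,v\rangle\\&\ge-Cq^{-3}-\tfrac12\langle\Gamma u,u\rangle.\end{aligned}$$

Put $\chi=\langle v(\tau),u(\tau)\rangle$. Since $\|v(\tau)\|^2\ge\chi^2\ge2\chi-1$, integration gives $\frac\chi2+\frac14\ge\frac34-C(\varepsilon+1/q)$. As $\|u(\tau)-a\|\le2\beta^M$, the lemma follows. □

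## 3. Main results

**Theorem 3.1.** *Let $\Phi\ne\emptyset$, and let $\{x_n\}$ be generated by (2) under (3). If the discrepancy never exceeds $\Delta\ge1$, then*

$$\rho(x_n)\le C\sqrt\Delta\,\operatorname{dist}(x_0,\Phi)\,(\log n)^{-c/\Delta},\qquad n\ge3,$$

*where $c,C>0$ depend only on $\underline\alpha,\underline\mu,\bar\mu,\nu$.*

*Proof.* Fix $n$. Put $T=t_n+3D$ and $\Lambda(U)=\int_{T-U}^Th^2$. We claim that

$$\Lambda(U)\le CD\big(\Lambda(U^9)-\Lambda(U)\big)\qquad\text{if }U\ge5D\text{ and }U^9\le T.\tag{13}$$

Let $\mathcal E=\Lambda(U^9)-\Lambda(U)$, $s_0=T-2U$ and $J=[s_0-U^4-U^8,s_0]$. Then $J^+\subset[T-U^9,T-U]$, so $\int_{J^+}h^2\le\mathcal E$.

We make two choices by averaging. By Lemma 2.5(b) and (8), there is $\theta\in[0,U^4]$ such that $y=z(s_0-\theta)$ satisfies

$$\rho(y)^2\le CD^2\mathcal E/U^4\le C\mathcal E/U^2.\tag{14}$$

For this $\theta$, there is $s\in[s_0-U^4-U^8,s_0-U^4]$ with

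$$\|z(s+\theta)-z(s)\|^2\le\theta\int_s^{s+\theta}h^2\le\theta^2\mathcal E/U^8\le\mathcal E.\tag{15}$$

Lemma 2.5(d), with $s'=s_0-\theta$, gives $\|z(s_0)-y\|^2\le CD\mathcal E$. Also, $\Theta(s_0)^2\le4D\mathcal E$. Applying Lemma 2.5(c) on $[s_0,T]$ and using (14), we obtain (13).

Rearranging (13) gives $\Lambda(U)\le e^{-c/D}\Lambda(U^9)$. Let $j\ge0$ be the largest integer with $(5D)^{9^j}\le T$, and put $j=0$ if there is none. Then $9^{j+1}\ge\log T/\log(5D)$. Moreover, $\log T\ge c\log n$, and $(\log 5D)^{1/D}$ is bounded. Iterating and using (6) and (9), we find

$$\Lambda(5D)\le Ce^{-cj/D}\operatorname{dist}(x_0,\Phi)^2\le C(\log n)^{-c/D}\operatorname{dist}(x_0,\Phi)^2.$$

For $s\in[t_n,t_n+D]$, Lemmas 2.3(c) and 2.5(a),(b) give $\rho(x_n)\le C(h(s)+\Theta(s))$. Square this inequality and average over $s$. By (8), $\rho(x_n)^2\le CD\Lambda(5D)$. Since $\Delta\le D\le C\Delta$, the theorem follows. □

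**Theorem 3.2.** *Let all $A_m$ and $B_m$ be odd, and let $\{x_n\}$ be generated by (2) under (3). Suppose that the discrepancy at step $n$ is at most $\Delta_n$, where $\Delta_n\ge1$ is nondecreasing and satisfies (4). Then $\{x_n\}$ converges in norm to a point of $\Phi$. If the operators are linear, the limit is the projection $P_\Phi x_0$.*

*Proof.* The mappings $G_{m,\mu}$ are odd, so $0\in\Phi$. Hence $\|x_n\|$ decreases to some $r\ge0$.

For $p>1$, the sums of $1/(n\log n)$ between consecutive terms of the sequence $\lceil2^{p^j}\rceil$ tend to $\log p$. Since $\Delta_n$ is nondecreasing,

$$\text{(4) holds}\iff\sum_j1/\Delta_{\lceil2^{p^j}\rceil}=\infty.\tag{16}$$

Take $n_j=2^{20^j}$ and $\mathcal E_j=\sum_{n_{j-1}\le k<n_j}E_k$. By (6), $\sum_j(\mathcal E_j+j^{-2})<\infty$. Thus (16) provides a subsequence along which

$$\Delta_{n_j}(\mathcal E_j+j^{-2})\to0.$$

All limits in $j$ below are taken along this subsequence.

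For each such $j$, continue the algorithm from step $n_j$ with $\alpha_n=1$, $\varphi_{n,m}=w_m$ and $\mu_{n,m}=\bar\mu$. This leaves $x_0,\dots,x_{n_j}$ unchanged, and the discrepancy of the new run never exceeds $\Delta=\Delta_{n_j}$. We apply Lemmas 2.4 and 2.5 to this run. Note that $D\mathcal E_j\to0$ and $D=o(j^2)$.

Put $U=n_{j-1}^2$, so that $n_j=U^{10}$. Let $s_0=2U$ and $J=[s_0,s_0+U^4+U^8]$. For large $j$, every index $k$ with $t_k$ within $D$ of $J^+$ lies in $[n_{j-1},n_j)$. Hence $\int_{J^+}h^2\le\mathcal E_j$ by (9). By (8) and Lemma 2.5(a), we have $\Theta(s)\to0$ and $\|z(s)\|\to r$, uniformly for $s\in J$.

As in (14) and (15), choose $\theta\in[0,U^4]$ and then $s'\in[s_0,s_0+U^8]$ such that $y_j=z(s_0+\theta)$ satisfies

$$U^2\rho(y_j)^2\le C\mathcal E_j,\qquad\|z(s'+\theta)-z(s')\|^2\le\mathcal E_j.$$

Then $\|z(s'+\theta)+z(s')\|\to2r$. The odd version of Lemma 2.5(d) gives

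$$\|y_j+z(s_0)\|\ge2r-o(1).$$

Choose $k$ with $t_k\le s_0<t_{k+1}$. Then $k\to\infty$, $k\le CU$ and $\|x_k-z(s_0)\|\to0$. For any fixed $i$, Lemma 2.4 with $y=-y_j$ yields

$$\|x_i+y_j\|\ge\|x_k+y_j\|-CU\rho(y_j)\ge2r-o(1).$$

By the parallelogram identity,

$$\limsup_j\|x_i-y_j\|^2\le2(\|x_i\|^2-r^2).$$

The right side tends to zero as $i\to\infty$. Therefore $\{x_i\}$ is a Cauchy sequence, and $\{y_j\}$ has the same limit. Since $\rho$ is continuous and $\rho(y_j)\to0$, this limit belongs to $\Phi$.

In the linear case, $\Phi$ is a closed subspace. For $y\in\Phi$, the inequality $\|x_{n+1}-ty\|\le\|x_n-ty\|$ holds for all real $t$. Thus $\langle x_n,y\rangle$ is constant, and the limit is $P_\Phi x_0$. □

**Theorem 3.3.** *Let $H$ be separable and infinite-dimensional, and let $0<\delta<1$. Consider (2) with $N=16$, $A_m=0$, $\alpha_n=\mu_{n,m}=1$ and $w_m=1/16$. There is an absolute constant $C_1$ such that, in each of the following cases, one can choose skew operators $B_1,\dots,B_{16}$, a point $x_0$ and weights with $|\varphi_{n,m}-\frac1{16}|\le\delta$ having the stated properties.*

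(a) *Let $\Delta_n\ge1$ be nondecreasing and violate (4). Then the discrepancy at step $n$ is at most $\Delta_n$, and $\{x_n\}$ does not converge in norm.*

(b) *Let $\Delta\ge C_1/\delta^2$. Then the discrepancy never exceeds $\Delta$, and*

$$\limsup_{n\to\infty}\,(\log n)^{C_1/(\delta^2\Delta)}\rho(x_n)=\infty.$$

*Proof.* Steps 1–4 and Step 6 are also valid for $\delta=1$, which we shall use in Corollary 3.4.

*Step 1: the operators.* Let $\ell_0\le\ell_1\le\cdots$ be powers of two with

$$\ell_0\ge C_0/\delta^2,\qquad\ell_j\le2^j\ell_0,$$

where $C_0\ge16$ is a large absolute constant. Take an integer $k_0$, sufficiently large in terms of $\ell_0$, and put

$$k_{j+1}=k_j+\lfloor k_j/40\rfloor,\qquad W_j=2^{-k_j},\qquad q_j=2^{\lfloor k_j/40\rfloor}.$$

Then

$$W_{j+1}=W_j/q_j,\quad W_j\le q_j^{-40},\quad2q_j\le q_{j+1}\le q_j^{4/3},\quad\ell_j\le q_j,\quad k_j\ge1.01^jk_0.$$

In particular, $W_jq_j^3$ is nonincreasing.

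For $j\ge0$, let $X_j$ be a copy of $L^2(\mathbb R)$, with the objects $S_j,a_j,b_j,\tau_j,\gamma_j$ given by Lemma 2.6 for $q=q_j$. Let $X=\bigoplus_jX_j$. Identify $H$ with $X\oplus Y$, where $Y$ has an orthonormal basis $f_0,f_1,\ldots$. Define $S=\bigoplus_jW_jS_j$ on $X$ and $S=0$ on $Y$. Put

$$u_j^1=\sqrt{W_j}\,b_j,\qquad u_j^2=\sqrt{W_{j+1}}\,S_{j+1}a_{j+1},\qquad v_j=\sqrt{W_{j+1}}\,a_{j+1},\qquad\sigma_j=\frac4{\delta\sqrt{\ell_j}}\le1.$$

For $i\in\{1,2\}$ and $\pi\in\{0,1\}$, define

$$P_{i,\pi}=\sum_{j\equiv\pi}\sigma_j\,f_j\wedge u_j^i,\qquad Q_{i,\pi}=\sum_{j\equiv\pi}\sigma_j\,f_j\wedge v_j,$$

where congruences are modulo two. List the operators $\pm P_{i,\pi},\pm Q_{i,\pi}$, with repetitions, as $K_1,\dots,K_{16}$. They sum to zero. Set

$$B_m=S+K_m,\qquad T_m=(I+B_m)^{-1}.$$

Each $B_m$ is skew, so $\|T_m\|\le1$. Direct multiplication gives, on $X$,

$$\begin{gathered}[Q_{i,\pi},P_{i,\pi}]=\sum_{j\equiv\pi}\sigma_j^2\,u_j^i\wedge v_j,\\P_{i,\pi}^2=-\sum_{j\equiv\pi}\sigma_j^2\,u_j^i\otimes u_j^i,\qquad Q_{i,\pi}^2=-\sum_{j\equiv\pi}\sigma_j^2\,v_j\otimes v_j.\end{gathered}\tag{17}$$

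If $K_m=Q_{1,0}$, then $B_m^*f_0=\sigma_0\sqrt{W_1}\,a_1$. Since $B_mT_m=I-T_m$, it follows that

$$|\langle a_1,x\rangle|\le4\Big(1+\frac1{\sigma_0\sqrt{W_1}}\Big)\rho(x),\qquad x\in H.\tag{18}$$

In particular, $a_1\perp\Phi$.

Let $Z_j$ be the closed span of all $X_i$ and $f_i$ with $i\ge j$, and let $Z_j=H$ for $j<0$. Then $SZ_j\subset Z_j$ and $K_mZ_j\subset Z_{j-1}$. For $j\ge0$, the restrictions of $S$ and $K_m$ to $Z_j$ have norms at most $W_jq_j^3$ and $C\sqrt{W_j}$, respectively. With $\omega_j=q_j^4\sqrt{W_j}\le q_j^{-16}$, we obtain

$$\|K_m|_{Z_{j-4}}\|\le\omega_j,\qquad\|S|_{Z_{j-4}}\|\le\omega_j^2.\tag{19}$$

*Step 2: blocks.* A step *favors* the index $m$ if it gives $m$ the weight $\delta+(1-\delta)/16$ and every other index the weight $(1-\delta)/16$. A *positive loop* of size $\ell$ for $(i,\pi)$ favors the indices of

$$P_{i,\pi},\quad Q_{i,\pi},\quad-P_{i,\pi},\quad-Q_{i,\pi}$$

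in this order, each for $\ell$ steps. A *negative loop* uses the reverse order. A *block* of size $\ell$ consists of two loops for each of the four pairs $(i,\pi)$. Let $s_{i,\pi}\in\{-1,0,1\}$ be the mean of the signs of these two loops.

A block has $L=32\ell$ steps and gives every index the total weight $L/16$. If it starts with zero discrepancy, it ends with zero discrepancy, and the discrepancy in between is at most $32\ell$. The same is true when the block is read backwards.

We claim that the operator $V$ of a block satisfies

$$\|Vx-x-L\mathcal Gx\|\le CL^3\omega_j^3\|x\|,\qquad x\in X\cap Z_j,\tag{20}$$

where

$$\mathcal G=-S-\Gamma+\sum_{i,\pi}s_{i,\pi}\sum_{k\equiv\pi}\frac\ell{\ell_k}\,u_k^i\wedge v_k,$$

$$\Gamma=\frac{2-\delta^2}{\delta^2}\sum_k\frac1{\ell_k}\big(u_k^1\otimes u_k^1+u_k^2\otimes u_k^2+2v_k\otimes v_k\big).$$

To prove this, give $K_m$ degree one and $S$ degree two. Let $K^{(k)}$ be the operator favored at step $k$ of the block. Since $T_m=I-B_m+B_m^2-T_mB_m^3$, the part of degree at most two of this step $V_k$ is

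$$I-\delta K^{(k)}-S+\sum_m\varphi_{k,m}K_m^2.$$

Let $F_k$ be the part of degree at most two of $V_k\cdots V_1$, with $F_0=I$. Then $V_kF_{k-1}-F_k$ is a linear combination of words in $S$ and the $K_m$, possibly multiplied on the left by some $T_m$. These words have degree at least three and length at most five, and the absolute values of the coefficients sum to at most $Ck^2$. By (19) and $\|V_k\|\le1$, we get $\|Vx-F_Lx\|\le CL^3\omega_j^3\|x\|$.

Since $\sum_kK^{(k)}=0$,

$$F_L=I-LS+\frac{\delta^2}2\sum_{k>k'}[K^{(k)},K^{(k')}]+\Big(1-\frac{\delta^2}2\Big)\frac L{16}\sum_mK_m^2.$$

A loop contributes $\pm2\ell^2[Q_{i,\pi},P_{i,\pi}]$ to the sum of commutators, according to its sign. The terms involving two different loops cancel, because each loop sums to zero. Thus (17) gives $F_L=I+L\mathcal G$ on $X$, and (20) is proved.

*Step 3: stages.* For $j\ge1$, *stage $j$* consists of $\tau_j/W_j$ steps, divided into blocks of size $\ell_j$. This is possible because $32\ell_j$ divides $1/W_j$. In a block that begins after $t/W_j$ steps of the stage, take

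$$s_{1,\pi}=\gamma_j(t),\qquad s_{2,\pi}=1\qquad\text{for }\pi\equiv j,$$

and take the other two values to be zero. Let $\Pi_j$ be the operator of the stage.

During this stage, $\mathcal G$ leaves $X_j\oplus X_{j+1}$ invariant. On that space it equals

$$\mathcal G(t)=W_j\big(-S_j+q_j^{-1/2}\gamma_j(t)\,b_j\wedge a_{j+1}\big)+W_{j+1}\big(-S_{j+1}+(S_{j+1}a_{j+1})\wedge a_{j+1}\big)-\Gamma.$$

Let $\mathcal U_j$ be the solution operator of $v'=W_j^{-1}\mathcal G(t)v$ over $[0,\tau_j]$. With $L=32\ell_j$, it is a product of contractions $e^{L\mathcal G}$, one for each block. Also, $\|e^{L\mathcal G}-I-L\mathcal G\|\le CL^2\omega_j^4$ on this space. Adding the errors in (20) gives

$$\|\Pi_jx-\mathcal U_jx\|\le C\frac{\tau_j}{W_j}L^2\omega_j^3\|x\|\le\frac C{q_j}\|x\|,\qquad x\in X_j\oplus X_{j+1}.\tag{21}$$

The second bracket in $\mathcal G(t)$ is skew and annihilates $a_{j+1}$. The operator $\Gamma$ preserves every $X_k$ and has $a_{j+1}$ as an eigenvector. Hence $\mathcal U_j$ preserves both $X_{j+1}\cap a_{j+1}^\perp$ and $\mathbb Ra_{j+1}\oplus X_j$. On the latter space, the equation is (10) with $p=a_{j+1}$ and $\varepsilon=4/(\delta^2\ell_{j-1})$. For large $C_0$ and $k_0$, Lemma 2.6 yields

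$$\chi_j:=\langle\mathcal U_ja_{j+1},a_j\rangle\ge1-\frac C{\delta^2\ell_{j-1}}-\frac C{q_j}\ge\frac12.\tag{22}$$

*Step 4: composing the stages.* Let $R_1=I$ and $R_{j+1}=R_j\Pi_j$. Thus $R_j$ runs the stages $j-1,j-2,\dots,1$ in this order. Its number of steps, $n_j$, satisfies $n_1=0$ and

$$2^{1.01^j}\le n_j\le Cq_{j-1}^{5/4}/W_{j-1}\le Cq_j^{1/4}/W_j,\qquad j\ge2.\tag{23}$$

We seek a lower bound for $\xi_j=\langle a_1,R_ja_j\rangle$. For this we must show that the components left behind by one stage have little effect later.

Let $X_{>j}=\bigoplus_{k>j}X_k$, and consider a block of size $\ell\le\ell_j$. The only term of $\mathcal G$ that fails to preserve $X_{>j}$ is the multiple of $u_j^1\wedge v_j$, whose norm is at most $W_jq_j^{-1/2}$. By (20),

$$\operatorname{dist}(Vx,X_{>j})\le CLW_jq_j^{-1/2}\|x\|,\qquad x\in X_{>j}.$$

Such errors add along a product of contractions. Since $a_1\perp X_{>j}$, (23) gives

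$$|\langle a_1,R_jx\rangle|\le Cq_j^{-1/4}\|x\|,\qquad x\in X_{j+1}.\tag{24}$$

We also have

$$|\langle a_1,R_jx\rangle|\le Cq_{j-1}^{-1/4}\|x\|,\qquad x\in X_j\cap a_j^\perp.\tag{25}$$

For $j=1$, the left side is zero. For $j\ge2$, we have $\mathcal U_{j-1}x\in X_j$, so (25) follows from (21) and (24) with $j-1$ in place of $j$.

Now write $\mathcal U_ja_{j+1}=\chi_ja_j+x+x'$, where $x\in X_j\cap a_j^\perp$ and $x'\in X_{j+1}$ have norms at most one. By (21), (24) and (25),

$$\xi_{j+1}\ge\chi_j\xi_j-Cq_{j-1}^{-1/4},\qquad\xi_1=1.$$

Divide by $\chi_1\cdots\chi_j\ge2^{-j}$ and sum. For large $k_0$, we have $C\sum_j2^jq_{j-1}^{-1/4}\le\frac12$. Hence $\xi_j\ge\frac12\chi_1\cdots\chi_{j-1}$, and (22) gives

$$\xi_j\ge2^{-j},\qquad\xi_j\ge c\exp\Big(-\frac C{\delta^2}\sum_{i<j}\frac1{\ell_i}\Big).\tag{26}$$

*Step 5: proof of* (a). Since (4) fails, $\Delta_n\to\infty$. Choose a power of two $\ell_0=\ell_1\ge C_0/\delta^2$ and an index $n_*$ with $\Delta_{n_*}\ge32\ell_0$. For $j\ge2$, let $\ell_j$ be the largest power of two not exceeding

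$$\min\Big\{2^j\ell_0,\ \tfrac1{32}\Delta_{n_*+\lceil2^{1.01^j}\rceil}\Big\}.$$

By (16), $\sum_j1/\ell_j<\infty$. Thus $\inf_j\xi_j>0$ by (26).

Use the operators $-B_m$, whose resolvents are $T_m^*$ and whose common zero set is again $\Phi$. Take uniform weights during the first $n_*$ steps. These steps are invertible because $\|I-T_m^*\|\le\|B_m\|<1$, so we may choose $x_0$ with $x_{n_*}=a_1$. Then run the stages $1,2,3,\dots$, reading each one backwards. During stage $j$, the discrepancy is at most $32\ell_j\le\Delta_{n_*+n_j}$, as required. Moreover,

$$x_{n_*+n_j}=R_j^*a_1,\qquad\|x_{n_*+n_j}\|\ge\xi_j.$$

Hence $\{x_n\}$ does not tend to zero.

Every $T_m$ fixes $\Phi$ pointwise and $a_1\perp\Phi$, so $x_n\perp\Phi$ for $n\ge n_*$. The weights are bounded away from zero, so (6) gives $\rho(x_n)\to0$. A limit in norm would therefore lie in $\Phi\cap\Phi^\perp=\{0\}$. This proves (a).

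*Step 6: proof of* (b). Let every $\ell_j$ equal the largest power of two $\ell$ with $32\ell\le\Delta$. Use the operators $B_m$, and run $R_{j_1},R_{j_2},\dots$ in succession, with $j_1<j_2<\cdots$ chosen as follows.

Suppose that the first $n'$ steps have been chosen, and let $V$ be their product. Since $\|B_ma_j\|\le C\sqrt{W_j}$, the first bound in (26) shows that

$$\|Va_j-a_j\|\le Cn'\sqrt{W_j}\le\xi_j/2$$

for all large $j$. Take such a $j$ as the next index, and let $n=n'+n_j$. By (23) and (26), the linear functional $x_0\mapsto\langle a_1,x_n\rangle$ has norm at least

$$\xi_j/2\ge ce^{-Cj/(\delta^2\ell)}\ge c(\log n)^{-C/(\delta^2\Delta)}.$$

This holds for infinitely many $n$. If $C_1$ exceeds the last constant $C$, the uniform boundedness principle provides $x_0$ for which $(\log n)^{C_1/(\delta^2\Delta)}|\langle a_1,x_n\rangle|$ is unbounded. By (18), this proves (b). □

Next, we apply the theorems to products whose order changes from sweep to sweep.

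**Corollary 3.4.** *Let $T_1,\dots,T_N$ be $\theta$-averaged mappings on $H$ with a nonempty common fixed point set $\Phi$. Let $x_{n+1}=T_{m(n)}x_n$, where $(m(kN),\dots,m(kN+N-1))$ is an arbitrary permutation of $(1,\dots,N)$ for each $k\ge0$.*

(a) *With $c,C>0$ depending only on $\theta$,*

$$\max_m\|x_n-T_mx_n\|\le CN\operatorname{dist}(x_0,\Phi)(\log n)^{-c/N},\qquad n\ge3.$$

(b) *If the mappings are odd, then $\{x_n\}$ converges in norm to a point of $\Phi$.*

(c) *There is an absolute constant $C_2$ such that, for every $N\ge C_2$, there exist linear firmly nonexpansive mappings on $\ell^2$, permutations and a starting point with*

$$\limsup_{n\to\infty}\,(\log n)^{C_2/N}\max_m\|x_n-T_mx_n\|=\infty.$$

*Proof.* The mapping $A_m=I-T_m$ is $\frac1{2\theta}$-inverse-strongly monotone. Take $B_m=0$, $\alpha_n=\mu_{n,m}=1$ and $w_m=1/N$, and put all the weight on $m(n)$. The discrepancy is at most $N$. Theorems 3.1 and 3.2 give (a) and (b).

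For (c), use Step 6 above with $\delta=1$ and $\Delta=N$. A block then applies each of the sixteen resolvents exactly $2\ell$ times. Take $2\ell$ copies of each resolvent and $N-32\ell$ copies of the identity. Padded with the identities, every block becomes a sweep through these $N$ mappings. The padding at most doubles the number of steps. □

Finally, we return to the algorithm of [9], with constant step sizes and without its projection step.

**Corollary 3.5.** *Let $F$ and $\Omega$ be as in Lemma 2.1, and suppose that $\Psi=Sol(F)\cap\Phi\ne\emptyset$, with $\Phi$ as in (1). Fix $\eta>0$ and $\mu_m\in(0,2\nu)$. Let*

$$T_m=Res^{B_m}_{\mu_m}(I-\mu_mA_m)Res^F_\eta,\qquad x_{n+1}=(1-\alpha_n)x_n+\alpha_n\sum_m\varphi_{n,m}T_mx_n,$$

*with $\alpha_n$ and $\varphi_{n,m}$ as in (3). Suppose that $\Delta_n\ge1$ is nondecreasing and*

$$\Big|\sum_{k<n}\alpha_k(\varphi_{k,m}-w_m)\Big|\le w_m\Delta_n\qquad\text{for all }m,n.$$

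(a) *If $\Delta_n\equiv\Delta$, then $\max_m\|x_n-T_mx_n\|=O((\log n)^{-c/\Delta})$, where $c>0$ depends only on $\max_m\mu_m/\nu$.*

(b) *If (4) holds, all $A_m,B_m$ are odd, $\Omega=-\Omega$ and $F(-x,-y)=F(x,y)$, then $\{x_n\}$ converges in norm to a point of $\Psi$.*

*Proof.* A composition of two averaged mappings is averaged. If the two mappings have a common fixed point, the fixed points of the composition are exactly their common fixed points [5, Chapter 4]. By Lemmas 2.1 and 2.3(b), the $T_m$ are therefore averaged, and their common fixed point set is $\Psi$. Under the assumptions of (b), they are odd. Apply Theorems 3.1 and 3.2 to the pairs $(I-T_m,0)$ with unit step sizes. □

**Remark 3.6.** Condition (4) is necessary and sufficient as a condition on the growth bound $\Delta_n$. It does not classify individual weight sequences. The exponents in the upper and lower rates agree only up to a constant factor. The examples do not cover fewer than sixteen operators, and the lower rates require large $\Delta$ or large $N$.
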